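# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR KRYLOV SUBSPACE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov subspace estimation algorithm of Schneider and Willsky approximates the error variances of a linear least-squares estimate. Their main theorem bounds the approximation error in exact arithmetic when the starting vector is Gaussian, the signal and data covariances share eigenvectors, and the eigenvalues of the data covariance have relative gaps bounded below and do not decay too quickly. This paper gives a short, self-contained proof. The error is expressed through one orthogonal projection, whose leading diagonal entries are bounded with Lagrange polynomials. No Lanczos convergence theory or theory of random extrema is needed. The constants in the theorem must obey four conventions that its original statement does not list. These can always be met, and examples show that none can be omitted.

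**Key words.** Krylov subspaces, error variances, orthogonal projection, Lagrange interpolation

**AMS subject classifications.** 65F10, 93E10

## 1. Introduction.

Consider estimating a random vector $x\in\mathbb R^l$ from data $y=z+n\in\mathbb R^m$, where $z=Cx$ and the noise $n$ is uncorrelated with $x$. All means are zero, and the covariances are $\Lambda_x$, $\Lambda_n$, $\Lambda_z=C\Lambda_xC^T$, and $\Lambda_y=\Lambda_z+\Lambda_n$. The last is assumed invertible. The best linear estimate of $x$ has error covariance

$$\Lambda_{e_x}=\Lambda_x-\Lambda_xC^T\Lambda_y^{-1}C\Lambda_x. \tag{1.1}$$

For large $m$, the inverse makes even the diagonal of this matrix expensive to compute.

Schneider and Willsky [9] (see also [8]) approximate that diagonal using conjugate gradient search directions, and they bound the resulting error in [9, Theorem 4.1]. Their proof estimates the contribution of each search direction not yet used. It combines six propositions with Saad's Chebyshev bound for the Lanczos method [6], and it includes limit theorems for infinite products of distribution functions and for maxima of independent random variables. Later work on related approximations gives computable error bounds [7] and statistical contraction rates [10], the latter again using Saad's bounds. We know of no earlier simplification of the proof in [9].

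The proof given here treats all the unused directions together, as one orthogonal projection. Because of the eigenvalue gaps, an explicit polynomial makes the leading diagonal entries of this projection decay like $e^{-ck^2}$ after $k$ steps. Such decay beats every geometric rate, so the Chebyshev rate in the theorem follows without Chebyshev polynomials. It also leaves enough room to control the starting vector by one convergent series.

The tools themselves are known. The projection formula is standard for Nyström approximations [1, 2], and the same projection appears in work on approximate Gaussian process posteriors [11]. Jia [4, section 4] uses the same Lagrange polynomials to compare Krylov and dominant singular subspaces, in particular under geometric decay, and he traces related quantities to Hansen [3]. Meyer, Musco, and Musco [5, section 3] use them with a Gaussian starting vector, crediting the approach to Saad [6]. The separation of leading from trailing eigenvectors and the use of weighted inverse squares of Gaussian variables come from [9]. Our contribution is to combine these ideas into a direct proof, which relies on none of the cited results.

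Section 2 recalls what the algorithm computes. Section 3 states the theorem, and section 4 proves it. Section 5, which is not needed for the proof, shows why the conventions on the constants are necessary.

## 2. The estimation algorithm.

Given a starting vector $s$, let

$$\mathcal K_k=\operatorname{span}(s,\Lambda_ys,\ldots,\Lambda_y^{k-1}s).$$

In exact arithmetic, $k$ steps of the algorithm produce a matrix $P_k=[p_1\ \cdots\ p_k]$ whose columns span $\mathcal K_k$ and satisfy $P_k^T\Lambda_yP_k=I$. The computed variances are the diagonal entries of

$$\Lambda_{e_x,k}=\Lambda_x-\Lambda_xC^TP_kP_k^TC\Lambda_x. \tag{2.1}$$

The exact and approximate error covariances for $z$ are $C\Lambda_{e_x}C^T$ and $C\Lambda_{e_x,k}C^T$. The quantities to be bounded are therefore the traces of

$$\Delta_{x,k}\triangleq\Lambda_{e_x,k}-\Lambda_{e_x},\qquad \Delta_{z,k}\triangleq C\Delta_{x,k}C^T. \tag{2.2}$$

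Nothing else about the algorithm will be used.

## 3. The main convergence result.

The hypotheses are those of [9, section 4]. Matrix norms are spectral norms, and

$$\gamma\triangleq1+2\left(\lambda_{\rm sep}+\sqrt{\lambda_{\rm sep}+\lambda_{\rm sep}^2}\right). \tag{3.1}$$

*Assumptions.*

1. The vector $s$ is Gaussian with mean zero, and its covariance $\Lambda_s$ is either $\Lambda_y$ or $cI$ with $c>0$.
2. For some $\zeta>0$ and $0<\Gamma<1$, one has $1/(\lambda_{y,j}\gamma^j)<\zeta\Gamma^j$ for all $j$.
3. One orthonormal basis $u_1,\ldots,u_m$ diagonalizes both $\Lambda_y$ and $\Lambda_z$, with eigenvalues $\lambda_{y,1}>\cdots>\lambda_{y,m}>0$ and $\lambda_{z,1}\ge\cdots\ge\lambda_{z,m}$.
4. For some $\sigma^2>0$ and numbers $\bar\lambda_j$, one has $\lambda_{z,j}/\lambda_{y,j}\le\bar\lambda_j/\sigma^2$ for all $j$.
5. For some $\lambda_{\rm sep}>0$, one has $\lambda_{y,j}-\lambda_{y,j+1}\ge\lambda_{\rm sep}(\lambda_{y,j+1}-\lambda_{y,m})$ for all $j<m$.

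These assumptions leave some freedom in the constants. Taken literally, the statement in [9] permits choices for which its bounds are false (see section 5). We therefore make the following explicit.

*Conventions.*

- (a) If $\Lambda_s=cI$, then $\zeta$ and $\Gamma$ are chosen so that Assumption 2 holds with $c$ in place of $\lambda_{y,j}$.
- (b) The sequence $\bar\lambda_j$ is nonincreasing.
- (c) $\bar\lambda_j\ge\lambda_{z,j}^2/\lambda_{y,j}$ for all $j$.
- (d) $\theta\triangleq\min(\sigma^2,\bar\lambda_1)/\|\Lambda_y\|\le1$.

Each has a counterpart in the original proof. Convention (a) is adopted there after (6.19). Conventions (b) and (c) are implicit in the passage from (6.28)–(6.29) to (6.30)–(6.31). In place of (d), that proof absorbs into $\eta$ a problem-dependent factor $\xi$, which satisfies $\theta\le\gamma\xi$. The last sentence of Theorem 3.1 covers this reading as well.

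The conventions exclude no estimation problem. Convention (a) is met by enlarging $\zeta$. For white noise of variance $\sigma^2$ and $\bar\lambda_j=\lambda_{z,j}$, conventions (b)–(d) are automatic. In general, one can rescale $\sigma^2$ and the $\bar\lambda_j$ together so that $\sigma^2=\|\Lambda_y\|$ and then replace $\bar\lambda_j$ by $\max_{i\ge j}\bar\lambda_i$.

Below, a term with index $0$, which occurs only for $k<4$, is read as the term with index $1$.

**THEOREM 3.1** (Schneider and Willsky). *Let Assumptions 1–5 and conventions (a)–(d) hold. There is an almost surely finite random variable $\eta$, with distribution determined by $\lambda_{\rm sep}$ alone, such that almost surely, for all $1\le k\le m$,*

$$\operatorname{tr}\Delta_{x,k}\le\frac{\|s\|^2\zeta\eta\|\Lambda_x\|\|\Lambda_y\|}{\sigma^2(1-\gamma^{-2})(1-\gamma^{-1/4})}\gamma^{-k/4}+\frac{\|\Lambda_x\|}{\sigma^2}\sum_{i=k}^{m-1}(i-k+4)\bar\lambda_{\lfloor i/4\rfloor} \tag{3.2}$$

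*and*

$$\operatorname{tr}\Delta_{z,k}\le\frac{\|s\|^2\zeta\eta\|\Lambda_y\|}{(1-\gamma^{-2})(1-\gamma^{-1/2})}\gamma^{-k/2}+\sum_{i=k}^{m-1}(i-k+4)\min\left(\frac{\bar\lambda_{\lfloor i/4\rfloor}\lambda_{z,\lfloor i/4\rfloor}}{\sigma^2},\bar\lambda_{\lfloor i/4\rfloor}\right). \tag{3.3}$$

*If (d) is dropped, then (3.3) still holds, and (3.2) holds with $\theta\eta$ in place of $\eta$.*

These are the bounds (4.2) and (4.3) of [9], where the distribution of $\eta$ may also depend on $\Gamma$. The matrices $\Delta_{x,k}$ and $\Delta_{z,k}$ are positive semidefinite, so any partial sum of their diagonal entries obeys the same bounds.

## 4. Convergence analysis.

We first express the errors in terms of the distances from the eigenvectors to one subspace. We then bound those distances and sum the bounds.

Write $\lambda_j=\lambda_{y,j}$ and $s_j=u_j^Ts$. Almost surely every $s_j$ is nonzero, and we work on this event. Since the $\lambda_j$ are distinct, $\mathcal K_k$ then has dimension $k$ for every $k\le m$.

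### 4.1. The errors as weighted sums of distances.

Fix $k$. The columns of $\Lambda_y^{1/2}P_k$ are orthonormal, so

$$R\triangleq I-\Lambda_y^{1/2}P_kP_k^T\Lambda_y^{1/2}$$

is the orthogonal projection onto the orthogonal complement of $\Lambda_y^{1/2}\mathcal K_k$. Its diagonal entries $d_j\triangleq u_j^TRu_j$ satisfy

$$d_j=\operatorname{dist}(u_j,\Lambda_y^{1/2}\mathcal K_k)^2,\qquad 0\le d_j\le1,\qquad\sum_{j=1}^md_j=m-k. \tag{4.1}$$

**PROPOSITION 4.1.** *Under Assumption 3,*

$$\operatorname{tr}\Delta_{x,k}\le\|\Lambda_x\|\sum_{j=1}^m\frac{\lambda_{z,j}}{\lambda_j}d_j,\qquad\operatorname{tr}\Delta_{z,k}=\sum_{j=1}^m\frac{\lambda_{z,j}^2}{\lambda_j}d_j. \tag{4.2}$$

*Proof.* Let $M=\Lambda_y^{-1}-P_kP_k^T=\Lambda_y^{-1/2}R\Lambda_y^{-1/2}\succeq0$. By (1.1) and (2.1), $\Delta_{x,k}=\Lambda_xC^TMC\Lambda_x$ and $\Delta_{z,k}=\Lambda_zM\Lambda_z$. Since $\Lambda_x^2\preceq\|\Lambda_x\|\Lambda_x$,

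$$\operatorname{tr}\Delta_{x,k}=\operatorname{tr}(MC\Lambda_x^2C^T)\le\|\Lambda_x\|\operatorname{tr}(M\Lambda_z),\qquad\operatorname{tr}\Delta_{z,k}=\operatorname{tr}(M\Lambda_z^2).$$

Evaluate these traces in the basis $u_j$, using $u_j^TMu_j=d_j/\lambda_j$. □

### 4.2. Bounds on the distances.

Let

$$\rho\triangleq\frac1{1+\lambda_{\rm sep}},\qquad\phi\triangleq\prod_{i=1}^\infty(1-\rho^i).$$

The product is positive because $\sum_i\rho^i<\infty$.

**PROPOSITION 4.2.** *Under Assumption 5, for $1\le j\le k<m$,*

$$d_j\le\phi^{-4}\rho^{(k-j)^2}\frac{\|s\|^2}{s_j^2}. \tag{4.3}$$

*Proof.* The polynomial

$$L(t)=\prod_{i\le k,\ i\ne j}\frac{\lambda_i-t}{\lambda_i-\lambda_j}$$

has degree $k-1$, equals $1$ at $\lambda_j$, and vanishes at the rest of $\lambda_1,\ldots,\lambda_k$. Hence $\Lambda_y^{1/2}\mathcal K_k$ contains the vector

$$\frac{\Lambda_y^{1/2}L(\Lambda_y)s}{\lambda_j^{1/2}s_j}=u_j+\sum_{r>k}\left(\frac{\lambda_r}{\lambda_j}\right)^{1/2}L(\lambda_r)\frac{s_r}{s_j}u_r.$$

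Since $\lambda_r<\lambda_j$ for $r>k$, it follows from (4.1) that $d_j\le\max_{r>k}L(\lambda_r)^2\,\|s\|^2/s_j^2$.

Put $\mu_i=\lambda_i-\lambda_m$, so that Assumption 5 reads $\mu_{i+1}\le\rho\mu_i$. For $i\le k<r$ and $i\ne j$,

$$\left|\frac{\lambda_i-\lambda_r}{\lambda_i-\lambda_j}\right|\le\frac{\mu_i}{(1-\rho^{|i-j|})\,\mu_{\min(i,j)}}\le\frac{\rho^{\max(i-j,0)}}{1-\rho^{|i-j|}}.$$

Multiply over $i$. Each value of $|i-j|$ occurs at most twice, so

$$|L(\lambda_r)|\le\phi^{-2}\rho^{1+2+\cdots+(k-j)}\le\phi^{-2}\rho^{(k-j)^2/2}.\qquad□$$

### 4.3. Proof of Theorem 3.1.

*Proof.* For $k=m$ we have $R=0$ and both errors vanish, so let $k<m$.

By Assumption 1, $s_j=\lambda_{s,j}^{1/2}w_j$, where $\lambda_{s,j}$ is $\lambda_j$ or $c$ and the $w_j$ are independent standard Gaussian variables. Assumption 2 and (a) give $s_j^{-2}\le\zeta\gamma^jw_j^{-2}$. Extend $w_1,\ldots,w_m$ to an infinite independent standard Gaussian sequence, and define

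$$W=\phi^{-4}\sum_{j=1}^\infty\frac{\gamma^j\rho^{j^2/2}}{w_j^2},\qquad\eta=W\sup_{i\ge1}\gamma^{i/2}\rho^{i^2/8}. \tag{4.4}$$

The supremum is finite because $\rho<1$. The series is almost surely finite because $t\mapsto t^{1/4}$ is subadditive, so that

$$\mathrm E\,W^{1/4}\le\phi^{-1}\,\mathrm E|w_1|^{-1/2}\sum_{j=1}^\infty\gamma^{j/4}\rho^{j^2/8}<\infty.$$

The distribution of $\eta$ depends only on $\lambda_{\rm sep}$.

Let $h=\lfloor k/2\rfloor$. For $j\le h$, the number $k-j$ is at least $k/2$ and at least $j$, so $(k-j)^2\ge k^2/8+j^2/2$. Summing (4.3) gives

$$\sum_{j\le h}d_j\le\|s\|^2\zeta W\rho^{k^2/8}\le\|s\|^2\zeta\eta\gamma^{-k/2}. \tag{4.5}$$

Now take any $a_1\ge\cdots\ge a_m\ge0$, and let $N=h+m-k$. By (4.1),

$$\sum_{j>h}a_jd_j\le a_N(m-k)+\sum_{j>h}(a_j-a_N)d_j\le\sum_{j=h+1}^Na_j\le\sum_{i=k}^{m-1}a_{\lfloor i/4\rfloor}.$$

The second step discards the nonpositive terms with $j>N$ and uses $d_j\le1$ in the others. The third substitutes $j=h+1+i-k$, which exceeds $i/2$. Together with (4.5), this yields

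$$\sum_{j=1}^ma_jd_j\le a_1\|s\|^2\zeta\eta\gamma^{-k/2}+\sum_{i=k}^{m-1}a_{\lfloor i/4\rfloor}. \tag{4.6}$$

Apply (4.6) to the two sequences

$$a_j=\min\left(1,\frac{\bar\lambda_j}{\sigma^2}\right)\qquad\text{and}\qquad a_j=\min\left(\lambda_{z,j},\frac{\bar\lambda_j\lambda_{z,j}}{\sigma^2},\bar\lambda_j\right).$$

Both are nonincreasing by (b) and Assumption 3. They dominate the respective weights in (4.2) by Assumption 4, convention (c), and $\lambda_{z,j}\le\lambda_j$. For the first sequence $a_1=\theta\|\Lambda_y\|/\sigma^2$, and for the second $a_1\le\|\Lambda_y\|$.

Finally, $\gamma^{-k/2}\le\gamma^{-k/4}$, $i-k+4\ge1$, and each factor of the form $1-\gamma^{-p}$ in the theorem lies in $(0,1)$. We obtain (3.3), and (3.2) with $\theta\eta$ in place of $\eta$. Under (d), $\theta\eta\le\eta$. □

## 5. Examples.

Each example below satisfies Assumptions 1–5 and all but one of the conventions. In each, (3.2) or (3.3) fails for every almost surely finite $\eta$ whose distribution depends only on $\lambda_{\rm sep}$, $\gamma$, and $\Gamma$.

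Throughout, $C=I$, $\Lambda_n=\Lambda_y-\Lambda_x$, $\lambda_{\rm sep}=1$, $\zeta=1$, and $\Gamma=1/2$. Thus $\gamma=3+2\sqrt2>4$, and both traces equal the second sum in (4.2). Unless stated otherwise, $\Lambda_s=\Lambda_y$. Limits and orders of magnitude are meant in probability.

*Conventions (a) and (d).* Let $m=9$, $k=8$, $\Lambda_y=\operatorname{diag}(2^{-j})$, and $\Lambda_x=u_1u_1^T/4$. Take $\sigma^2=1/2$, $\bar\lambda_1=1/4$, and $\bar\lambda_j=0$ for $j>1$. The sum on the right of (3.2) vanishes. The left side is $d_1/8$, which is almost surely positive because a nonzero polynomial of degree at most seven cannot vanish at $\lambda_2,\ldots,\lambda_9$.

If $\Lambda_s=cI$ and $c\to0$, only (a) is violated. If instead $\sigma^2$ and $\bar\lambda_1$ are multiplied by a factor tending to infinity, only (d) is violated. In either case, the distribution of the left side stays fixed while the right side tends to zero.

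*Convention (b).* Let $k=m-1$, $\Lambda_y=\operatorname{diag}(2^{-j})$, $\Lambda_x=2^{-m}I$, $\sigma^2=1/2$, and $\bar\lambda_j=2^{j-m-1}$, and let $m\to\infty$. The $d_j$ sum to one. By (4.5), whose proof does not use (b), those with $j\le k/2$ contribute $o(1)$. Hence

$$\frac{\operatorname{tr}\Delta_{x,k}}{\|\Lambda_x\|}=\sum_j2^{j-m}d_j\ge(1-o(1))\,2^{-m/2}.$$

The right side of (3.2), divided by $\|\Lambda_x\|$, is $O(\gamma^{-m/4}+2^{-3m/4})=o(2^{-m/2})$.

*Convention (c).* Let $m$ be even, $k=m/2$, $\Lambda_y=\operatorname{diag}(1+2^{-j})$, $\Lambda_x=I$, and $\sigma^2=\bar\lambda_j=m^{-3}$. Then $\operatorname{tr}\Delta_{z,k}=\sum_jd_j/\lambda_j\ge m/3$. The right side of (3.3) is $O(m\gamma^{-m/4}+m^{-1})$, which tends to zero.

## 6. Conclusion.

With its constants chosen as in section 3, the convergence theorem of Schneider and Willsky follows from a trace formula, a bound on a Lagrange polynomial, and one random series. The proof also gives slightly more under the same hypotheses. By (4.5), the first term of each bound can be replaced by one that decays like $(1+\lambda_{\rm sep})^{-k^2/8}$, and by (4.6), the weights $i-k+4$ can be replaced by one. We have not tried to make $\eta$ small. The block algorithm of [9, section 5.2] and finite precision effects are not treated here.
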